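\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\rightarrow}
\newcommand{\od}{\Rightarrow}
\newcommand{\ov}[1]{\overline{#1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\bf\Large How many brains run through all their states?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
\vspace{-0.3cm}
{\small
For all large $n$, we construct $n^{(1-o(1))n}$ pairwise nonisomorphic
McCulloch-Pitts networks, with $n$ neurons and no external input, that
run through all $2^n$ states in a single cycle. If the cycle may miss
a fraction $2^{-\gamma(n)}$ of the states, where $\gamma(n)=o(n)$,
then the number of realizable cycles is $2^{(1+o(1))n^3}$. On the
logarithmic scale, this is asymptotically the number of all networks.
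}

\section{Introduction}\label{sec.intro}

Recordings of a normally functioning brain look irregular, whereas
recordings made during an epileptic seizure often settle into a
rhythm. A deterministic model with finitely many states must
eventually repeat itself, and so a first test of its capacity for
irregular behaviour is how long it can put off the repetition.
Chv\'atal and Goldsmith~\cite{CG} showed that the model of McCulloch
and Pitts~\cite{MP} can put it off until every state has been used.
A second test is the number of different ways in which the model can
do so. That number is our subject.

We write $1$ for a neuron that fires and $-1$ for one that does not.
A function $f:\{\pm1\}^n\to\{\pm1\}$ is a {\em threshold function\/}
if there are a vector $w$ and a number $\theta$ such that
\[
f(x)\,(w\cdot x-\theta)>0\quad\mbox{for all $x$ in $\{\pm1\}^n$.}
\]
A {\em McCulloch-Pitts network\/} without external input, or just a
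{\em network,\/} is a mapping $\Phi:\{\pm1\}^n\to\{\pm1\}^n$ whose
coordinates $\Phi_1,\ldots,\Phi_n$ are threshold functions. The
weights are unrestricted and a neuron may synapse on itself.
A {\em cycle\/} of $\Phi$ is a cyclic sequence of distinct states,
each mapped to the next, and $\Phi$ has {\em period $2^n$\/} if it has
a cycle of length $2^n$. Following~\cite{CG}, we call $\Phi$ and
$\pi\Phi\pi^{-1}$ {\em isomorphic\/} whenever $\pi$ permutes the
coordinates and changes some of their signs.

Let $T(n)$ denote the number of threshold functions of $n$ variables.
Zuev~\cite{Zuev} proved that
\begin{equation}\label{eq.zuev}
\log_2T(n)=(1+o(1))n^2.
\end{equation}
Hence there are $2^{(1+o(1))n^3}$ networks altogether. Baldi and
Vershynin~\cite{BV} call the logarithm of such a count the
{\em capacity\/} of the model.

Several other papers deal with long trajectories. Zapata-Cort\'es and
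Aracena~\cite{ZA} construct mappings of period $2^n$ in the larger
class of unate Boolean networks. Laddach and Shapiro~\cite{LS} obtain
long cycles by running networks with coprime periods side by side.
Chv\'atal, Goldsmith, and Yang~\cite{CGY} prove that networks cannot
provide weak pseudorandom functions. The existence of networks with
period $2^n$ has also been attributed to Arimoto~\cite{Ari}, whose
paper we have not seen.

\section{The question}\label{sec.que}

How many $n$-neuron networks have period $2^n$? Chv\'atal and
Goldsmith \cite[Section~4]{CG} raise this question. Their construction
gives one isomorphism class for each $n$. They report that the number
of classes is $1$, $2$, $56$ when $n=2,3,4$, and they suggest that it
grows rapidly. We know of no earlier proof of such growth.

We prove that the growth is faster than exponential. There is a
positive constant $c$ such that, for all large $n$, the number of
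classes is at least
\[
(cn/\ln n)^n
\]
(Theorem~\ref{thm.full}). We do not know whether this is close to the
truth. The nearest relaxation of the question, however, we can settle
on the logarithmic scale: whenever $\gamma(n)=o(n)$, networks with $n$
neurons realize $2^{(1+o(1))n^3}$ different cycles of length at least
$(1-2^{-\gamma(n)})2^n$ (Theorem~\ref{thm.almost}). Thus almost the
entire capacity of the model can be displayed on cycles that pass
through almost all the states.

\section{The answer}\label{sec.ans}

In the constructions of~\cite{CG} and~\cite{ZA}, a new neuron creates
two copies of the old cycle, and the copies are joined by exchanging
the predecessors of two antipodal states. (Such joining of cycles is
familiar from the theory of shift registers~\cite{Fre}.) We replace
the exchange by a rotation along a long closed path. The new neuron
can then be inserted into the path in many different places.

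A mapping $f$ is {\em odd\/} if $f(-x)=-f(x)$ for all $x$. We say that
a function $f:\{\pm1\}^n\to\{\pm1\}$ is {\em loose at\/} a state $a$
if some vector $w$ satisfies
\[
w\cdot a=0\quad\mbox{and}\quad f(x)\,(w\cdot x)>0
\;\mbox{ whenever $x\ne\pm a$.}
\]
This property does not depend on the values of $f$ at $\pm a$.

\begin{lemma}\label{lem.loose}
Let $a\in\{\pm1\}^n$ and $\varepsilon\in\{\pm1\}$.
\begin{itemize}
\item[(i)] Each function $x\mapsto\varepsilon x_j$ is loose at $a$.
\item[(ii)] If $f$ is odd and loose at $a$, then the function
$(x,e)\mapsto f(x)$ of $n+1$ variables is loose at $(a,\varepsilon)$.
\item[(iii)] If $f$ is loose at $a$ and $\varphi$ is a threshold
function, possibly constant, of further variables $y$, then
\[
(x,y)\mapsto
\begin{cases}
\varphi(y)&\mbox{when } x=a,\\
\varepsilon&\mbox{when } x=-a,\\
f(x)&\mbox{otherwise}
\end{cases}
\]
is a threshold function. In particular, so is $f$.
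\end{itemize}
\end{lemma}
\begin{proof}
For (i), use the linear form
$\varepsilon((n-1)x_j-a_j\sum_{i\ne j}a_ix_i)$. For the other two
parts, let $w$ show that $f$ is loose at $a$. In (ii), use
\[
\mu\,(w\cdot x)+f(a)\,(a\cdot x-n\varepsilon e)
\]
with $\mu$ large. In (iii), let $A$ be an affine function with
$\varphi(y)A(y)>0$ for all $y$ and use
\[
\mu\,(w\cdot x)+\lambda\varepsilon\,(n-a\cdot x)+A(y),
\]
choosing first $\lambda$ and then $\mu$ large.
\end{proof}

A {\em loop\/} of {\em half-length\/} $\ell$ is a sequence
$q=(q_t)_{t\in{\bf Z}}$ of states such that $q_{t+1}\ne q_t$ and
$q_{t+\ell}=-q_t$ for all $t$, and such that each coordinate changes
exactly once in any $\ell$ consecutive steps. A loop has $2\ell$
distinct points. Its {\em rotation\/} is the permutation that takes
each $q_t$ to $q_{t+1}$ and fixes all the other states.

Consider a triple $(\Phi,q,\delta)$ in which $\Phi$ is an odd
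permutation of $\{\pm1\}^n$, $q$ is a loop, and $\delta=\pm1$. The
{\em pivots\/} of neuron $i$ are the two antipodal states
$\Phi^{-1}(q_t)$ such that $q_t$ and $q_{t+\delta}$ differ in
coordinate $i$. We call the triple a {\em frame\/} if every $\Phi_i$
is loose at the pivots of neuron $i$. In this case $\Phi$ is a
network, by Lemma~\ref{lem.loose}(iii).

To {\em extend\/} a frame, choose a sign $\eta$ and an interval $J$ of
$\ell'$ consecutive integers, where $\ell'$ is $\ell$ or $\ell+1$.
Define a loop $q'$ in $\{\pm1\}^{n+1}$ by
\[
q'_t=(q_t,1)\;\mbox{ for $t\in J$},\qquad q'_{t+\ell'}=-q'_t
\;\mbox{ for all $t$.}
\]
(When $\ell'=\ell$, the new coordinate changes together with some old
ones. When $\ell'=\ell+1$, it changes in a step of its own.) With
$\tau$ the rotation of $q'$, put
\[
\Psi(x,e)=(\Phi(x),\eta e)\quad\mbox{and}\quad\Phi'=\tau^{\delta}\circ\Psi.
\]
The extension is the triple $(\Phi',q',-\delta)$.

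\begin{lemma}\label{lem.ext}
Every extension of a frame is a frame. The functions $\Phi'_i$ and
$\Psi_i$ differ precisely at the two new pivots of neuron $i$. If
$i\le n$, then deleting the last coordinate turns these into the old
pivots of neuron $i$.
\end{lemma}
\begin{proof}
Since $\tau$ and $\Psi$ are odd permutations, so is $\Phi'$. Let
$q'_t$ and $q'_{t+\delta}$ differ in coordinate $i$ and write
$a=\Psi^{-1}(q'_t)$. Then $\Phi'_i$ and $\Psi_i$ differ precisely at
$\pm a$. Since $\Phi'(a)=q'_{t+\delta}$, these are the pivots of
neuron $i$ in $(\Phi',q',-\delta)$. It remains to show that $\Psi_i$
is loose at $a$. If $i=n+1$, this is Lemma~\ref{lem.loose}(i). If
$i\le n$, then deleting the last coordinate turns
$q'_t,q'_{t+\delta}$ into $q_s,q_{s+\delta}$ for some $s$. Hence it
turns $a$ into the pivot $\Phi^{-1}(q_s)$, and
Lemma~\ref{lem.loose}(ii) applies.
\end{proof}

So every sequence of extensions produces a network, and our task is to
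control its cycles. We record only their visits to the loop. Write $t$
for $q_t$ and $\ov{t}$ for $-q_t$. If $t$ is the next point of the loop
on the trajectory that starts at $s$, write
\[
s\ev t\;\mbox{ when the number of steps is even},\qquad
s\od t\;\mbox{ when it is odd.}
\]
Our mappings are odd, so every arrow has a mirror image from $\ov{s}$
to $\ov{t}$, which we do not list. The definition of an extension
gives three rules.
\begin{itemize}
\item[(a)] To get the arrows of $\Psi$, follow those of $\Phi$ while
carrying a last coordinate, which is multiplied by $\eta$ at each
$\od$. For $t\in J$, record $t$ on arriving at $q_t$ with last
coordinate $1$, and record $\ov{t}$ on arriving at $-q_t$ with last
coordinate $-1$.
\item[(b)] To get the arrows of $\Phi'$, add $\delta$ to the head of
every arrow of $\Psi$.
\item[(c)] A cycle of $\Phi$ gives rise to one cycle of $\Psi$ if its
length is odd and $\eta=-1$, and to two cycles otherwise. If all the
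cycles of $\Psi$ meet $q'$, then so do all the cycles of $\Phi'$.
\end{itemize}

First we make the loop long. Write $W_k$ and $Z_k$ for the chains
\begin{align*}
W_k:&\quad 0\ev2\ev1\ev4\ev3\ev\cdots\ev2k-2\ev2k-3,\\
Z_k:&\quad 2k\ev2k-2\ev\cdots\ev0\ev1\ev3\ev\cdots\ev2k-3,
\end{align*}
where $W_1$ is the single point $0$ and $Z_1$ is $2\ev0$. The two
chains end at the same point. Subtracting $1$ from all the heads turns
the arrows of $W_k$, together with the arrow $2k\ev2k-1$, into the
arrows of $Z_k$.

\begin{lemma}\label{lem.grow}
For every positive integer $k$ there is a frame with $4k$ neurons,
half-length $2k+1$, and $\delta=-1$ whose network has period $2^{4k}$
and arrows
\begin{equation}\label{eq.G}
2k\ev2k-1\od W_k\od\ov{2k}.
\end{equation}
\end{lemma}
\begin{proof}
Begin with one neuron, $\Phi(x)=-x$, $q_t=(-1)^t$, and $\delta=1$.
This is a frame (take $w=0$) with the arrow $0\od\ov{0}$. Extend it
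three times, as follows. In each line, $\delta$ is the direction used
in rule (b) and the bars refer to the new loop.
\[
\begin{array}{c|r|r|l|l}
J&\eta&\delta&\mbox{arrows of }\Psi&\mbox{arrows of }\Phi'\\ \hline
\rule{0pt}{14pt}
{[0,1]}&1&1&0\od1\od0&0\od\ov{0},\;\;1\od1\\
{[-1,1]}&1&-1&-1\od-1,\;\;0\ev0,\;\;1\od1&1\od0\ev\ov{2}\od\ov{1}\\
{[0,2]}&-1&1&1\od\ov{2}\ev\ov{0}\od1&2\ev1\od0\od\ov{2}
\end{array}
\]
The last entry is (\ref{eq.G}) with $k=1$. To pass from $k$ to $k+1$,
extend four times.

\medskip\noindent
{\sc Step 1:} $J=[-1,2k]$, $\eta=1$, $\delta=-1$. Here
$q_{-1}=-q_{2k}$ and $\ell'=2k+2$.
\begin{align*}
\Psi:&\quad 2k\ev2k-1\od W_k\od-1\ev2k,\\
\Phi':&\quad Z_k\od\ov{2k},\qquad 2k-1\od-1\ev2k-1.
\end{align*}
{\sc Step 2:} $J=[0,2k+2]$, $\eta=-1$, $\delta=1$. Here
$q_{2k+1}=-q_{-1}$, $q_{2k+2}=-q_0$, and $\ell'=2k+3$.
\begin{align*}
\Psi:&\quad Z_k\od\ov{2k},\qquad 2k+2\od\ov{2k+2},\qquad
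 2k-1\od\ov{2k+1}\od2k-1,\\
\Phi':&\quad W_k\od\ov{2k+1}\od2k\ev2k-1\od\ov{2k+2}\od\ov{0}.
\end{align*}
{\sc Step 3:} $J=[-1,2k+1]$, $\eta=1$, $\delta=-1$. Here
$q_{-1}=-q_{2k+2}$ and $\ell'=2k+3$.
\begin{align*}
\Psi:&\quad W_k\ev2k\ev2k-1\od-1\ev2k+1\od0,\\
\Phi':&\quad Z_k\ev2k-1\od\ov{2k+1}\od2k+2\ev\ov{2k}.
\end{align*}
{\sc Step 4:} $J=[0,2k+2]$, $\eta=-1$, $\delta=1$. Here $\ell'=2k+3$.
\begin{align*}
\Psi:&\quad Z_k\ev2k-1\od\ov{2k+1}\od2k+2\ev2k,\\
\Phi':&\quad 2k+2\ev2k+1\od W_k\ev2k\ev2k-1\od\ov{2k+2}.
\end{align*}
The last line is (\ref{eq.G}) with $k+1$ in place of $k$.

With their mirror images, the arrows listed for $\Psi$ form $2,6,2$
cycles in the three initial extensions and $2,4,2,2$ cycles in the
four steps. These are the numbers of cycles given by rule (c). (Before
Step~2, the network has one cycle of even length and two of odd
length.) Hence at every stage all the cycles meet the loop. Since
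(\ref{eq.G}) and its mirror image form a single cycle through all the
points of the loop, the network has just one cycle.
\end{proof}

From now on the half-length stays at $\ell=2k+1$, and we work with
cyclic permutations $\sigma$ of the residues $0,1,\ldots,2k$ modulo
$\ell$. By $\sigma\pm1$ we mean the permutation
$t\mapsto\sigma(t)\pm1$. For $1\le i\le k$, the {\em $i$-th stretch\/}
of $\sigma$ is the part of the cycle that leads from $2i$ to $2i-1$.
We call $\sigma$ {\em nested\/} if, for each $i$, all the points of
the $i$-th stretch belong to $\{1,\ldots,2i\}$. We call $\sigma$
{\em combed\/} if it has the form
\[
(2k,\,B_k,\;2k-2,\,B_{k-1},\;\ldots,\;2,\,B_1,\;0,\,B_0),
\]
where the $B_i$ are lists of odd points, possibly empty, and for each
$i\ge1$ the points of $B_i$ are smaller than $2i-1$.

\begin{lemma}\label{lem.tree}
If $\sigma$ is nested, then $\sigma-1$ is cyclic and combed. If
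$\sigma$ is combed, then $\sigma+1$ is cyclic and nested.
\end{lemma}
\begin{proof}
Consider the ordered trees on $\{0,1,\ldots,k\}$, rooted at $0$, in
which the children of each vertex $i\ge1$ are smaller than $i$. Each
such tree defines two cyclic permutations $\alpha$ and $\beta$. If $i$
has children $j_1,\ldots,j_s$, put $B_i=(2j_1-1,\ldots,2j_s-1)$. These
lists define a combed permutation $\beta$, and every combed
permutation arises in this way. For $i\ge1$, put also
$P_i=(2i,P_{j_1},\ldots,P_{j_s},2i-1)$, and let $\alpha$ consist of
$0$ followed by the lists $P_j$ of the children of the root. Then
$\alpha$ is nested. Every nested permutation arises in this way: if
$j<i$, its $j$-th stretch avoids $0$, $2i$, and $2i-1$, and so is
either contained in the $i$-th stretch or disjoint from it.

Now $\alpha$ and $\beta$ map the points $2i,2j_1-1,\ldots,2j_s-1$ to
\[
2j_1,\ldots,2j_s,\,2i-1\qquad\mbox{and}\qquad
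2j_1-1,\ldots,2j_s-1,\,2i-2,
\]
respectively, except that the last entries are $0$ and $2k$ when
$i=0$. Hence $\beta=\alpha-1$.
\end{proof}

\begin{theorem}\label{thm.full}
If $n$ and $r$ are positive integers with $n>8r$, then the $n$-neuron
networks with period $2^n$ fall into at least
\[
r^{\,n-8r-1}/\,2^{n+1}
\]
isomorphism classes. In particular, for some positive constant $c$ and
all large $n$, there are at least $(cn/\ln n)^n$ classes.
\end{theorem}
\begin{proof}
The second assertion follows from the first on taking
$r=\lfloor n/\ln n\rfloor$, since then $r^{8r+1}\le ne^{8n}$.

Put $k=2r$, $\ell=2k+1$, and $J_u=[2u+1,2u+\ell]$. Extend the frame of
Lemma~\ref{lem.grow} until it has $n$ neurons, always with $\eta=1$.
In the first extension use $J_0$. In each of the other $n-8r-1$ use
\[
\begin{array}{ll}
\mbox{any $J_u$ with $0\le u<r$}&\mbox{when $\delta=-1$},\\
\mbox{any $J_v$ with $r\le v<2r$}&\mbox{when $\delta=1$}.
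\end{array}
\]
We will prove that each of these $r^{n-8r-1}$ sequences of choices
gives a network with period $2^n$, that these networks are distinct,
and that no isomorphism class contains more than $2^{n+1}$ of them.

\medskip
{\sc The period.} Suppose that $\Phi$ has just one cycle and that we
extend with $\eta=1$ and an interval $J$ of $\ell$ integers. The order
in which the cycle visits the points of $J$ defines a cyclic
permutation $\sigma$ of the residues modulo $\ell$. The mapping $\Psi$
has two cycles: one visits $J$ in the order $\sigma$, and the other is
its mirror image. When we add $\delta$ to the heads, exactly one arrow
leads out of $J$. It follows that if $\sigma+\delta$ is cyclic, then
$\Phi'$ has just one cycle. This cycle visits the loop in the order
$S\,\ov{S}$, where $S$ lists $J$ in the order $\sigma+\delta$,
beginning with $\min J$ if $\delta=1$ and with $\max J$ if
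$\delta=-1$.

Let the next extension use the interval $J'$. Modulo $\ell$, its
permutation $\sigma'$ lists first the points of $S$ that belong to
$J'$ and then the other points of $S$, since it is the antipodes of
the latter that belong to $J'$. One of $J,J'$ is $J_u$ and the other
is $J_v$, with $0\le u<v<k$. In either case, $\sigma'$ is obtained
from $S$ by moving the residues in
\[
I=\{2u+1,\ldots,2v\}
\]
to the end, in their original order.

We claim that $\sigma$ is nested in every extension with $\delta=-1$
and combed in every extension with $\delta=1$. By
Lemma~\ref{lem.tree}, this makes each $\sigma+\delta$ cyclic. In the
first extension, (\ref{eq.G}) gives $\sigma(2i)=2i-1$ for
$i=1,\ldots,k$, and so $\sigma$ is nested. The induction step has two
cases.

{\sc Case 1:} {\em $\delta=-1$ and $J=J_u$.}\\
The list $S$ is combed and begins with $2u$, and so it reads
\[
2u,B_u,\ldots,0,B_0,\;\;2k,B_k,\ldots,2v+2,B_{v+1},\;\;
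2v,B_v,\ldots,2u+2,B_{u+1}.
\]
Moving $I$ to the end does not change the order of the even points.
Each odd point either stays in its list or is transferred to
$B_{v+1}$. A transferred point belongs to $I$ or comes from some $B_i$
with $u<i\le v$, and so it is smaller than $2v+1$. Hence $\sigma'$ is
combed.

{\sc Case 2:} {\em $\delta=1$ and $J=J_v$.}\\
The list $S$ is nested and begins with $2v+1$. If $i\le v$, then the
$i$-th stretch avoids $2v+1$ and so it is a segment of $S$. Its two
ends are both in $I$ or both outside $I$, and so the move can only
remove points from it. If $i>v$, then the ends of the $i$-th stretch
are outside $I$, and the only points it can gain are points of
$I\subseteq\{1,\ldots,2i\}$. Hence $\sigma'$ is nested.

\medskip
{\sc Distinctness.} Let $\eta_i$ be the sign used when neuron $i$ was
added, with $\eta_1=1$. These signs are the same for all our networks.
At each stage with at least $i$ neurons, consider the set
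\[
D_i=\{x:\Phi_i(x)\ne\eta_ix_i\}.
\]
When neuron $i$ has just been added, $D_i$ consists of its two pivots
$\pm a_i$. By Lemma~\ref{lem.ext}, each later extension replaces $D_i$
by $D_i\times\{\pm1\}$ and then changes the membership of the two new
pivots, which lie above the old ones. Thus two states are alternately
removed and added. In the final network, therefore, every state in
$D_i$ begins with $\pm a_i$ and
\begin{equation}\label{eq.D}
|D_i|=2\nu_{n-i+1},\quad\mbox{where }\;\nu_s=(2^s-(-1)^s)/3.
\end{equation}

Suppose that two sequences of choices first differ at neuron $i$, and
let $(\Phi,q,\delta)$ be their common frame with $i-1$ neurons. If the
interval $J_u$ is chosen, then the first $i-1$ coordinates of
$\pm a_i$ are $\pm\Phi^{-1}(q_{2u})$ when $\delta=1$ and
$\pm\Phi^{-1}(q_{2u+1})$ when $\delta=-1$. Different values of $u$ in
$[0,k-1]$ give different pairs. Hence the sets $D_i$ of the two final
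networks are nonempty and disjoint, and the networks are distinct.

\medskip
{\sc Isomorphisms.} Let $E_i$ be the number of states $x$ with
$\Phi_i(x)\ne x_i$. An isomorphism preserves these numbers along with
the neurons they belong to. By (\ref{eq.D}), all our networks have
\[
E_i=
\begin{cases}
2\nu_{n-i+1}&\mbox{when }\eta_i=1,\\
2^n-2\nu_{n-i+1}&\mbox{when }\eta_i=-1.
\end{cases}
\]
We have $\nu_1=\nu_2<\nu_3<\nu_4<\cdots$ and
$\nu_n+\nu_{n-1}=2^{n-1}$. Since $\eta_i=-1$ only when $i\ge4$, all
the values of the second kind exceed all those of the first. Hence
$E_1,\ldots,E_n$ are distinct, with the possible exception of
$E_{n-1}=E_n$. An isomorphism between two of our networks must
therefore keep the first $n-2$ neurons in their places, and there are
only $2^{n+1}$ mappings $\pi$ that do so.
\end{proof}

For instance, when $k=2$, the network of Lemma~\ref{lem.grow} visits
its loop in the order
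$4,3,0,2,1,\ov{4},\ov{3},\ov{0},\ov{2},\ov{1}$. The extension with
$J_0$ has $\sigma=(4,3,2,1,0)$ and produces $S=0,3,1,4,2$. The
extension with $J_1$ then has $\sigma=(0,3,4,1,2)$ and produces
$S=3,0,4,2,1$.

\section{How many cycles miss only a few states?}\label{sec.almost}

We now allow the cycle to miss a small fraction of the states. We
count cycles rather than networks, so that nothing is gained by
varying a network on the states that are missed. The plan is to build
a block of neurons that, once in each round, displays the values of
arbitrary threshold functions and then forgets them.

Write $\one$ for the vector $(1,\ldots,1)$ of any length. Call $\Phi$
a {\em counter\/} with {\em half-period\/} $H$ if it is odd, all its
coordinates are loose at $\one$, and the trajectory of $\one$ first
returns to $\{\one,-\one\}$ at time $H$, in the state $-\one$. Then
$\one$ lies on a cycle $C$ of length $2H$, and $C=-C$. A counter need
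not be one-to-one. The next lemma is the doubling step of~\cite{CG},
with some freedom added off the cycle.

\begin{lemma}\label{lem.double}
Let $\Phi$ be a counter with half-period $H$ and cycle $C$, and let
$\eta$ be a sign with $\eta^H=1$. Let $\psi$ be odd and loose at
$\one$, with $\psi(x,e)=\eta e$ whenever $x\in C$. Then
\[
\Phi'(x,e)=
\begin{cases}
-(\Phi(x),\psi(x,e))&\mbox{when }(x,e)=\pm\one,\\
\phantom{-}(\Phi(x),\psi(x,e))&\mbox{otherwise}
\end{cases}
\]
is a counter whose cycle consists of all the states in
$C\times\{\pm1\}$.
\end{lemma}
\begin{proof}
The mapping is odd, and its coordinates are loose at $\one$ by
Lemma~\ref{lem.loose}(ii) and the assumption on $\psi$. The trajectory
of $(\one,1)$ runs through $(-\Phi^t(\one),-\eta^t)$ with
$t=1,\ldots,H$, ending at $(\one,-1)$. It then runs through
$(\Phi^t(\one),-\eta^t)$ with $t=1,\ldots,H$, ending at $(-\one,-1)$.
So the new cycle has $4H$ states, all of them in $C\times\{\pm1\}$.
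\end{proof}

\begin{lemma}\label{lem.block}
Let $h$ and $b$ be odd integers with $3\le h<b$. There are a counter
$\Gamma$ with $b$ neurons, a set $C$ of $2^h-4$ points of
$\{\pm1\}^h$, and a point $g$ of $\{\pm1\}^h$ outside $C$ such that
the cycle of $\Gamma$ consists of all the states in
$C\times\{\pm1\}^{b-h}$ and such that, for every $z$ in
$\{\pm1\}^{b-h}$, the state $\Gamma(g,z)$ is off this cycle and
\begin{equation}\label{eq.forget}
\Gamma^2(g,z)=\Gamma(\one).
\end{equation}
\end{lemma}
\begin{proof}
Start with the one-neuron counter $x\mapsto-x$ and add neurons
$j=2,\ldots,h$ by Lemma~\ref{lem.double}, with $\eta=(-1)^j$ and
$\psi(x,e)=\eta e$. By induction, the counter with $j$ neurons maps
$\one$ to $(-1)^{j+1}(-1,1,\ldots,1)$. Thus the counter with $h$
neurons has period $2^h$ and its trajectory begins
\[
\one\mapsto g\mapsto g'\mapsto g'',\quad\mbox{where }g=(-1,1,\ldots,1).
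\]
Change its values at $\pm\one$ to $\pm g''$. The result is a counter
with the even half-period $2^{h-1}-2$, whose cycle $C$ misses just
$\pm g$ and $\pm g'$.

Now add neurons $j=h+1,\ldots,b$ by Lemma~\ref{lem.double}, with
$\eta_j=(-1)^{b-j}$ and
\[
\psi_j(x,e)=
\begin{cases}
-\eta_j&\mbox{when }(x_1,\ldots,x_h)=g,\\
\phantom{-}\eta_j&\mbox{when }(x_1,\ldots,x_h)=-g,\\
\phantom{-}\eta_je&\mbox{otherwise.}
\end{cases}
\]
To see that $\psi_j$ is loose at $\one$, put
\[
A(x)=j\,(-x_1+2x_2+\cdots+2x_h)+x_{h+1}+\cdots+x_{j-1}.
\]
The expression in parentheses equals $2h-1$ at $g$ and $2h-3$ at
$\one$, and its absolute value is at most $2h-5$ at all points other
than $\pm g,\pm\one$. Therefore $A(x)>A(\one)$ if $x$ begins with $g$,
$A(x)<-A(\one)$ if $x$ begins with $-g$, and $|A(x)|<A(\one)$ for all
the other $x$ except $\pm\one$. So $\eta_j(A(\one)e-A(x))$ is the
required linear form.

Let $\Gamma$ be the resulting counter. In $\Gamma(\one)$, the vector
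$g''$ has been negated $b-h$ times and the coordinate $-\eta_j$ has
been negated $b-j$ times. Hence $\Gamma(\one)=(g'',-\one)$. On the
other hand, $\Gamma$ maps
\[
(g,z)\mapsto(g',-\eta_{h+1},\ldots,-\eta_b)\mapsto(g'',-\one).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm.almost}
Let $\gamma=\gamma(n)$ be positive with $\gamma(n)=o(n)$. The number
of cyclic sequences of length at least $(1-2^{-\gamma})2^n$ that are
cycles of $n$-neuron networks is $2^{(1+o(1))n^3}$.
\end{theorem}
\begin{proof}
There are $T(n)^n$ networks and each has at most $2^n$ cycles, and so
the upper bound follows from (\ref{eq.zuev}).

For the lower bound, we may assume that $\gamma\ge\sqrt n$ and that
$n$ is large. Put $K=\lfloor\sqrt{n/\gamma}\rfloor$, let $h$ be the
smallest odd integer with $h\ge2\gamma$, and let $b$ be the largest
odd integer with $b\le n/K$. Then $K\to\infty$, $K\le n^{1/4}$, and
$h=o(b)$. In particular,
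\[
K\ge2,\qquad K\cdot K!\le2^h-4,\qquad b\ge2h,\qquad 5K\le2^{\gamma}.
\]
Take $\Gamma$ from Lemma~\ref{lem.block} and let $M=(2^h-4)2^{b-h}$ be
the length of its cycle. Let $N_1,\ldots,N_K$ be the $K$ largest
integers of the form $1+t\cdot K!$ that do not exceed $M+2$. They are
odd. They are also pairwise coprime, since a prime that divides two of
them divides their difference and hence divides $K!$. Write
$N_i=M+2-s_i$, so that $0\le s_i<2^h-4\le M/2$.

Divide the neurons into $K$ blocks of size $b$ and a remainder of size
$\rho=n-Kb$. If $\rho>0$, let the remainder run on its own with period
$2^\rho$, as Lemma~\ref{lem.double} with $\eta=1$ allows. Call the
last $b-h$ neurons of each block its {\em display.\/} For each block
$i$, choose arbitrary threshold functions
$\varphi_{i,1},\ldots,\varphi_{i,b-h}$ of $m=(K-1)(b-h)$ variables.
When block $i$ is in state $x$ and the displays of the other blocks
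are in state $y$, let the next state of block $i$ be
\[
\begin{cases}
(g,\varphi_{i,1}(y),\ldots,\varphi_{i,b-h}(y))&\mbox{when }x=\one,\\
\Gamma^{s_i+1}(-\one)&\mbox{when }x=-\one,\\
\Gamma(x)&\mbox{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem.loose}(iii), this defines a network.

Start the network with all neurons firing. By (\ref{eq.forget}), block
$i$ makes a detour through two extra states and then follows the cycle
of $\Gamma$, skipping the $s_i$ states after $-\one$. Whatever the
other blocks do, it is in state $\one$ precisely at the multiples of
$N_i$, and it visits each retained state of the cycle of $\Gamma$ at a
fixed time modulo $N_i$. Hence the initial state lies on a cycle of
length
\[
2^\rho N_1\cdots N_K\;\ge\;2^n(1-2^{2-h}-2^{h-b})^K
\;\ge\;2^n(1-5K2^{-h})\;\ge\;2^n(1-2^{-\gamma}).
\]

Each state of the display occurs $2^h-4$ times on the cycle of
$\Gamma$, and so in every block at least one of its occurrences is
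retained. By the Chinese remainder theorem, for every $i$ and every
$y$ in $\{\pm1\}^m$ there is a time when block $i$ is in state $\one$
and the other displays are in state $y$. One step later, the display
of block $i$ shows all the values $\varphi_{i,j}(y)$. Thus the cycle
determines all the functions $\varphi_{i,j}$, and we have constructed
$T(m)^{K(b-h)}$ distinct cycles. Since both $m$ and $K(b-h)$ are
$(1-o(1))n$, the theorem follows from (\ref{eq.zuev}).
\end{proof}

There are only $2^nn!$ isomorphisms, and so the same estimate holds
when the cycles are counted up to isomorphism.

\section{Reversible networks}\label{sec.rev}

For period exactly $2^n$, we have no upper bound essentially better
than the number of all networks. The logarithm of the number of
isomorphism classes thus lies between $(1-o(1))n\log_2n$ and
$(1+o(1))n^3$, and neither of our constructions can close this gap.
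A frame with at most $n$ neurons has at most $8n$ extensions, up to a
shift of the labels on the loop, and so repeated extension of the
one-neuron frame yields at most $(8n)^n$ networks. The networks of
Theorem~\ref{thm.almost} owe their variety to the forgetting in
(\ref{eq.forget}), which a one-to-one mapping cannot do.

Is the number of networks with period $2^n$ at most $n^{O(n)}$? Our
last example shows that a proof would have to use more than the fact
that these networks are one-to-one. Take $n=2m$ neurons $u_i,v_i$,
with subscripts modulo $m$, and arbitrary signs $\varepsilon_{i,s}$
with $1\le i,s\le m$. Put
\[
d_i=(u_i+v_i)/2,\qquad
S_i=\sum_{s=1}^m2^{-s}\varepsilon_{i,s}\,d_{i+s},
\]
and let the network map
\[
(u_i,v_i)\mapsto(\sgn(u_i-v_i+S_i),\;\sgn(v_i-u_i+S_i)).
\]
If $d_i=0$, then the pair $(u_i,v_i)$ is unchanged. Otherwise both of
its neurons take the value $\varepsilon_{i,s}d_{i+s}$, where $s$ is
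the smallest positive integer with $d_{i+s}\ne0$. The nonzero $d_i$
are thus shifted cyclically, with signs that depend only on their
positions, and so the network is one-to-one. The sign
$\varepsilon_{i,s}$ can be read off from the image of any state in
which just $d_i$ and $d_{i+s}$ are nonzero. Hence, for even $n$, there
are at least $2^{n^2/4}$ one-to-one networks.

\end{document}
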